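# Shortlist First, Then Query: Outlier Detection with a Label Budget Free of the Dimension and the Outlier Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent active outlier detectors fit a generative model to contaminated data and then correct it with a few labels. We determine how many labels this correction needs. Inliers come from an unknown decoder with additive Gaussian noise, as in a variational autoencoder, and outliers are arbitrary. The goal is to match the best detector in any given VC class, up to an error that is a small fraction of the outlier ratio. The answer is governed by the Shannon capacity $C$ of the decoder. At a fixed outlier ratio and accuracy, $\exp(C+O(\sqrt C))$ labels suffice in every dimension, and $\exp(C-O(\sqrt C))$ are necessary for every decoder range of capacity $C$. Moreover, the required number stays bounded as the outlier ratio tends to zero: one round of queries suffices, and its size depends only on $C$ and the accuracy. This last bound comes from a compactness argument and is not explicit. Both phases are indispensable. Without unlabeled data the cost grows linearly in the dimension, and without active selection it grows inversely with the outlier ratio.

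## 1 Introduction

**Active Outlier Detection.** A generative model trained on contaminated data tends to fit inliers before outliers. This *inlier-memorization (IM) effect* underlies the detectors ODIM (Kim et al. 2024) and ALTBI (Cho et al. 2025). It can fail when outliers lie close to inliers or form dense clusters. Kang, Park, and Kim (2026) address these failures with IMBoost, which follows an unsupervised warm-up by a few rounds of label queries.

Their analysis assumes the IM effect, together with opposed inlier and outlier gradients, and concludes that two average losses move apart. It therefore leaves open the question that motivates the method: *when outliers can be placed anywhere, how many labels does it take to detect them as well as possible?*

One would expect the answer to be large. A decoder has at least as many parameters as the data have dimensions, and a small group of outliers might hide among many similar inliers. We show that neither the dimension nor the rarity of outliers forces a large budget.

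**Overview of Our Results.** We model inliers by a Gaussian-noise decoder, a standard form of the latent-variable models used by these methods. Let $C$ be its Shannon capacity and $\varepsilon$ a bound on the outlier ratio. We ask for an excess misclassification rate of at most $\delta\varepsilon$. A detector that flags nothing has error at most $\varepsilon$, so this is the scale at which the problem is meaningful.

1. For fixed $\varepsilon$ and $\delta$, the logarithm of the label complexity is $C\pm O(\sqrt{C+1})$ for every decoder range (Theorem 1).
2. The label complexity is bounded by a function of $C$ and $\delta$ alone, uniformly over the dimension, the outlier ratio, the outlier distribution and the detector class (Theorem 2).
3. No labels are needed if every inlier mode is sufficiently more prevalent than the outliers (Corollary 1).

Two structural facts drive the proofs. First, a Gaussian mixture of bounded capacity is close to a short sum of Gaussians, each of which, after scaling, lies *below the mixture density at every point*. Outliers only add mass, so they cannot erase these Gaussians, and only boundedly many distinct ones fit below any data distribution. Second, a small discrepancy between the heavy parts of two such mixtures cannot concentrate where it would change a decision, however the modes are arranged.

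Section 2 reviews earlier work, Section 3 describes the procedure, and Section 4 states the guarantees. Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Related Works

We first review theory for outlier detection. Kim and Kim (2026) prove an IM effect for a shallow autoencoder with clustered inliers and well-separated outliers. Li et al. (2023) show that a Lipschitz score with sufficient margin generalizes when the queries cover both classes. Rare category detection (Pelleg and Moore 2004; He and Carbonell 2007) seeks examples of small, compact classes. Our results place no geometric condition on outliers. General bounds for active learning (Hanneke and Yang 2015) depend on the VC dimension and star number of the classifier class, whereas our label bounds do not depend on that class.

The closest result concerns semi-verified learning (Charikar, Steinhardt, and Valiant 2017). Building on Diakonikolas, Kane, and Stewart (2018), Chen, Compton, Kane, and Li (2025) treat data in which an $\alpha$-fraction follows one identity-covariance Gaussian. They list $\exp(O(\log^2(1/\alpha)/r^2))$ means, one of which is within $r$ of the truth. A dimension-free number of trusted samples then selects a good mean. Our dictionary in Theorem 1 uses their packing bound, which we reprove in a form that can be localized.

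Their theorem can be applied separately to the components of a finite mixture; see also Afzali, Ashtiani, and Liaw (2023) for reductions of this kind. A decoder, however, produces a continuous mixture in which no component need have positive weight. Handling this case, identifying the exponent, and removing the outlier ratio are the new steps here.

We borrow several other ideas. Mourtada (2023) relates Gaussian channel capacity and integrals of maximal Gaussian densities to metric entropy. We use soft covering (Wyner 1975; Han and Verdú 1993), and we decompose a measure by conditioning on noisy observations (Eldan 2020; El Alaoui and Montanari 2022). Our use of Ehrhard's inequality follows Paouris and Valettas (2018). Jung and Gao (2026) compare total variation and $\chi^2$ distance for mixtures on a fixed cube by truncating Hermite expansions. Lemma 4 uses their device, but must hold uniformly over the dimension and over the locations and weights of the modes.

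## 3 Proposed Method

### Preliminaries

**Mathematical Notations.** Let $\phi_u$ be the density of $\Gamma_u=N(u,I_d)$, and let $\Phi$ be the standard normal distribution function. For a finite signed measure $\nu$, put $f_\nu=\int\phi_u\,\nu(du)$. For an integrable function $g$, write $g(B)=\int_Bg$. The letters $A$ and $c$ denote positive universal constants that may change between lines. We make the usual measurability conventions for VC classes.

The pool $X_1,\dots,X_n$ is drawn independently from $\mathbb P=(1-p_o)\mathbb P_i+p_o\mathbb P_o$. A query reveals whether a pool point came from the inlier law $\mathbb P_i$ or the outlier law $\mathbb P_o$. We write $\mathbb P_n$ for the empirical measure of the part of the pool in use.

Let $f$ be the density of $(1-p_o)\mathbb P_i$. A detector is a set $B$ of flagged points. Its misclassification rate is
$$R(B)=p_o+2f(B)-\mathbb P(B).\tag{1}$$
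Unlabeled data estimate $\mathbb P(B)$, so labels are needed only to learn about $f$.

**Capacity of a Decoder.** A decoder $\mu$ generates $X=\mu(Z)+\xi$, where $\xi\sim\Gamma_0$ is independent of the latent variable $Z$. Any known nonsingular noise covariance reduces to this case by whitening. For a compact set $\Theta\subset\mathbb R^d$, define
$$C(\Theta)=\sup I(\theta;\theta+\xi),$$
where $I$ is mutual information and the supremum is over all laws of $\theta$ on $\Theta$. If $\Theta$ is the range of $\mu$, then $C(\Theta)$ is the largest average KL term that the evidence lower bound can have on model-generated data with an exact encoder.

None of the following elementary bounds involves $d$.

- A set of $K$ points has $C\le\log K$.
- A union of $K$ balls of radius $\rho$ has $C\le\log K+\rho^2/2$.
- The image of the unit ball of $\mathbb R^r$ under a $\lambda$-Lipschitz decoder has $C\le r\log(1+2\lambda)+1/2$.

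### Description of the Procedure

**Phase 1 (Shortlisting).** From the unlabeled pool we collect the centers $u$ for which a prescribed multiple of $\Gamma_u$ fits below the data. A maximal separated subset of these centers is the *dictionary*. Short sums of dictionary Gaussians form a *shortlist* of candidates for $f$.

When outliers are rare, we first compute a robust pilot fit $f_0$. We then keep only the centers that are visible above $f_0$, and allow each candidate to include pieces of $f_0$.

**Phase 2 (Querying).** We use one of two strategies.

- **Random labeling:** label a random sample and choose a candidate that agrees with its inliers.
- **Auditing:** turn each candidate into a detector using (1), label a few of the points flagged by each detector, and keep the best one.

> **Algorithm 1** (parameters and test sets are specified in Appendix B)
>
> **Input:** pool, detector class $\mathcal H$, and numbers $C,\varepsilon,\delta$.
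>
> 1. If auditing, compute the pilot fit $f_0$.
> 2. Build the dictionary and the shortlist $\mathcal G$.
> 3. For each $g\in\mathcal G$, let $B_g$ approximately minimize $2g(B)-\mathbb P_n(B)$ over $\mathcal H\cup\{\emptyset\}$. If auditing, require $\mathbb P_n(B)\le3\varepsilon$.
> 4. Query one batch of labels and select $\hat g\in\mathcal G$.
>
> **Output:** $\hat B=B_{\hat g}$.

## 4 Theoretical Analysis

Throughout, $\varepsilon,\delta\in(0,1/4]$.

**Assumption 1 (Gaussian Decoder).** $\mathbb P_i$ has density $f_\nu$, where $\nu$ is a probability measure on a compact set $\Theta$ with $C(\Theta)\le C$.

**Assumption 2 (Outlier Ratio).** $p_o\le\varepsilon$.

The learner knows $C$ and $\varepsilon$, but not $\Theta$ or $\nu$. The law $\mathbb P_o$ is arbitrary. Given a class $\mathcal H$ of finite VC dimension $\operatorname{vc}(\mathcal H)$, we call a learner *$\delta$-optimal* if, whenever both assumptions hold,
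$$\mathbb E\,R(\hat B)\le\inf_{B\in\mathcal H}R(B)+\delta\varepsilon .$$

**Theorem 1 (Capacity Law).** Let $\ell=\log(1/(\delta\varepsilon))$.

(a) With random labeling, Algorithm 1 is $\delta$-optimal using $m$ labels, where
$$\log m\le C+A\sqrt{(C+1)\ell}+A\ell .$$
A pool of size $d\exp\big(A(C+1)^4(\delta\varepsilon)^{-8}\big)+A\operatorname{vc}(\mathcal H)(\delta\varepsilon)^{-2}$ suffices.

(b) For every compact $\Theta$ with $C(\Theta)=C$, there is a finite class $\mathcal H$ such that every learner that is $\delta$-optimal for all $\nu$ on $\Theta$ needs a budget $m$ with
$$\log(1+m)\ge C-A\sqrt{(C+1)\log(1/\varepsilon)} .$$
This holds for adaptive queries and any pool size, even if $\Theta$ and $\mathbb P$ are known.

**Theorem 2 (Bounded Budget for Arbitrarily Rare Outliers).** For every $C$ and $\delta$ there is a finite $m(C,\delta)$ with the following property. For every $d$, $\varepsilon$ and $\mathcal H$, Algorithm 1 with auditing is $\delta$-optimal using at most $m(C,\delta)$ labels. For fixed $C$ and $\delta$, a pool of size polynomial in $d$, $\operatorname{vc}(\mathcal H)$ and $1/\varepsilon$ suffices.

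**Corollary 1 (Prevalence Replaces Labels).** For all $K,\Delta,\delta$ there is a finite $W_0$ with the following property. Suppose $\nu$ is known to be a sum of at most $K$ measures, each of mass at least $W_0\varepsilon$ and with support of diameter at most $\Delta$. Then excess risk $\delta\varepsilon$ is attainable with no labels, for every $d$, $\varepsilon$, $\mathcal H$ and $\mathbb P_o$.

**Proposition 1 (Both Phases Are Necessary).**

(a) If the queried indices are chosen independently of the data, a $\delta$-optimal learner needs $0.49/\varepsilon$ labels, already for $d=1$, $C=\log2$ and a class of two detectors.

(b) If $\mathcal H$ is the class of halfspaces, a $\delta$-optimal learner needs $n+1>d/(10\log(100/\varepsilon))^2$, even if $C=0$ and all $n$ points are labeled.

**Theoretical Implications.** The first implication concerns the division of work. Unlabeled data remove the dimension from the label cost, and active selection removes the outlier ratio. By Proposition 1, neither phase can be dropped.

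The second concerns the value of choosing queries. If $\ell=o(C)$, random labeling already attains the optimal exponent $C(1+o(1))$. If $C$ is fixed and $\varepsilon\to0$, the advantage of choosing is unbounded. Corollary 1 identifies what the labels are for: they settle the status of patterns that are not much more frequent than the outliers.

Finally, no label bound depends on $\mathcal H$. One may take all unions of a growing number of boxes, whose best risk converges to the Bayes risk for each fixed distribution. With a large enough pool, the same budgets therefore give risk within $2\delta\varepsilon$ of the Bayes risk.

## 5 Concluding Remarks

For Gaussian decoders, the capacity of the inlier model governs the label cost of outlier detection, and this cost is bounded independently of the dimension and the outlier ratio.

These are statistical guarantees for Algorithm 1, not convergence guarantees for the gradient updates of IMBoost. The constants in the pool sizes are very large, and the algorithm is not practical as stated. Known noise covariance also matters to the proof: every law $N(0,I_d-ee^\top/2)$ with $|e|=1$ lies below $\sqrt2\,\Gamma_0$, so no dimension-free dictionary exists for unrestricted covariances.

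We have not obtained an explicit value of $m(C,\delta)$. Whether $\exp(C+o(C))$ labels suffice uniformly in $\varepsilon$ remains open.

# Supplementary Material

## A. Standard Results Used in the Proofs

**(F1) Uniform convergence.** On a class of VC dimension $v$, empirical probabilities are uniformly within $\eta$ of the truth with probability $1-\beta$ once $n\ge A(v+\log(1/\beta))/\eta^2$. Intersections of $L$ halfspaces in $\mathbb R^d$ have VC dimension at most $AdL\log(2L)$. The sets $\{\sum_{l\le k}a_l\phi_{u_l}>0\}$ have VC dimension polynomial in $k$ and $d$ (Anthony and Bartlett 1999, Chapter 8).

**(F2) Minimum distance** (Yatracos 1985). The *comparison sets* of a family $\mathcal G$ are the sets $\{g>g'\}$ with $g,g'\in\mathcal G$. If $g,g'\in\mathcal G$ are both within $\eta$ of some measure on all comparison sets, then $\|g-g'\|_1\le4\eta$.

**(F3) Capacity** (Kemperman 1974). For compact $\Theta$, there is a probability measure $\pi$ on $\Theta$ with $\mathrm{KL}(\phi_\theta\|f_\pi)\le C(\Theta)$ for all $\theta\in\Theta$. Equality holds $\pi$-almost surely.

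**(F4) Evidence lower bound.** Let $\nu'\ll\nu$ be compactly supported probability measures. Let $u$ be the mean of $\nu'$, and put $\operatorname{Var}\nu'=\int|\theta-u|^2\nu'(d\theta)$. Jensen's inequality gives, at every point,
$$f_\nu\ge\phi_u\exp\big(-\tfrac12\operatorname{Var}\nu'-\mathrm{KL}(\nu'\|\nu)\big).$$

**(F5) I-MMSE** (Guo, Shamai, and Verdú 2005). For bounded $\theta$, the function $I(t)=I(\theta;\sqrt t\,\theta+\xi)$ has derivative $\operatorname{mmse}(t)/2$. Here $\operatorname{mmse}(t)$ is the expected posterior variance, which is nonincreasing in $t$.

**(F6) Gaussian inequalities** (Ehrhard 1983; Ledoux and Talagrand 1991).

- *Ehrhard:* $\Phi^{-1}(\Gamma_0(\cdot))$ is concave under Minkowski averages of convex sets.
- *Sudakov:* if $u_1,\dots,u_L$ are $r$-separated, then $\mathbb E\max_j\langle u_j,\xi\rangle\ge cr\sqrt{\log L}$.
- *Poincaré:* a $\rho$-Lipschitz function of $\xi$ has variance at most $\rho^2$.
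- *Hypercontractivity:* a polynomial $p$ of degree at most $j$ satisfies $\|p\|_{L^4(\Gamma_0)}\le3^{j/2}\|p\|_{L^2(\Gamma_0)}$. By Hölder's inequality, $\|p\|_{L^2(\Gamma_0)}\le3^j\|p\|_{L^1(\Gamma_0)}$.

Voronoi ties are always broken by index. The cells $V_j$ of distinct points $u_j$ satisfy
$$\Gamma_{u_j}(V_j^c)\le\sum_{i\ne j}e^{-|u_i-u_j|^2/8}.\tag{2}$$

## B. Proof of Theoretical Results

We begin with four lemmas.

**Lemma 1 (Concentration).** Let $\pi$ be a probability measure and let $D=\mathrm{KL}(\phi_\theta\|f_\pi)<\infty$. Put $\iota=\log(\phi_\theta/f_\pi)(\theta+\xi)$. For $s\ge1$, each of the events
$$\iota>D+5s\sqrt{D+1},\qquad \iota<D-s^2-3s\sqrt{D+1}$$
has probability at most $e^{-s^2/2}$.

*Proof)* We have $-\iota=\psi(\xi)$, where
$$\psi(z)=\log\int e^{\langle v-\theta,z\rangle-|v-\theta|^2/2}\,\pi(dv)$$
is convex, $\mathbb Ee^{\psi(\xi)}=1$, and $\mathbb E\psi(\xi)=-D$. Let $b(z)$ be the $\Phi(z)$-quantile of $\psi(\xi)$. Then $b$ is nondecreasing, and $b(\xi_1)$ has the law of $\psi(\xi)$. Ehrhard's inequality, applied to sublevel sets of $\psi$, shows that $b$ is convex.

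Put $M=-b(0)$, and let $b'$ be the right derivative. Bounding $b$ below by its tangent at $z$ in $\mathbb Ee^{b(\xi_1)}=1$ gives
$$b(z)-zb'(z)+b'(z)^2/2\le0 .$$
Thus $M\ge0$. For $z\ge0$ we have $b(z)\ge-M$, and hence $b'(z)\le2z+\sqrt{2M}$. By convexity and integration, for $z\ge0$,
$$b(-z)\ge-M-z\sqrt{2M},\qquad b(z)\le-M+z^2+z\sqrt{2M}.\tag{3}$$

Jensen's inequality gives $M\ge D$. The second bound in (3), together with $b\le-M$ on the negative axis, gives $-D\le-M+\frac12+\sqrt M$. Consequently $M\le D+2\sqrt{D+1}$ and $\sqrt{2M}\le3\sqrt{D+1}$. Now apply (3) with $z=s$. $\square$

**Lemma 2 (Dominated Approximation).** Let $\nu$ be a nonnegative measure of mass at most one whose compact support has capacity at most $C$. For $\zeta\in(0,1/2]$, put
$$k=\Big\lceil\zeta^{-2}e^{C+5\sqrt{2(C+1)\log(1/\zeta)}}\Big\rceil,\qquad a=\zeta e^{-4(C+1)^2/\zeta^3}.$$

(i) If $\nu$ has mass one, there are $\theta_1,\dots,\theta_k$ in its support with $\|f_\nu-k^{-1}\sum_l\phi_{\theta_l}\|_1\le3\zeta$.

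(ii) There are at most $k$ points $u_l$, with repetitions allowed, such that
$$a\phi_{u_l}\le f_\nu\ \text{ everywhere},\qquad \Big\|f_\nu-k^{-1}\sum_l\phi_{u_l}\Big\|_1\le5\zeta .$$

*Proof)* Let $w$ be the mass of $\nu$. If $w\le\zeta$, use the empty sum. Otherwise put $\bar\nu=\nu/w$.

**Sampling.** Independently draw $\theta_l\sim\bar\nu$ and $e_l\sim\mathrm{Bernoulli}(w)$ for $l\le k$. Let $\Lambda$ be the exponential factor in the definition of $k$, and take $\pi$ from (F3).

By Lemma 1, replacing $\phi_{\theta_l}$ by $\min(\phi_{\theta_l},\Lambda f_\pi)$ changes it by at most $\zeta$ in $L^1$. The truncated summand $e_l\min(\phi_{\theta_l},\Lambda f_\pi)$ has pointwise variance at most $\Lambda f_\pi f_\nu$. Therefore
$$\mathbb E\Big\|f_\nu-k^{-1}\sum_le_l\phi_{\theta_l}\Big\|_1\le2\zeta+\int\sqrt{\Lambda f_\pi f_\nu/k}\le3\zeta.\tag{4}$$
This proves (i).

**Passing to posterior means.** Let $\theta\sim\bar\nu$. Let $\nu_t$ be its posterior after $t$ conditionally independent observations from $\Gamma_\theta$, and let $u_t$ be the posterior mean. These observations are equivalent to one observation at signal-to-noise ratio $t$.

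Put $i_t=I(t)-I(t-1)$. By (F5),
$$\operatorname{mmse}(t)/2\le i_t\le i_1\le C .$$
The chain rule gives $i_{t+1}=\mathbb E\,\mathrm{KL}(\phi_\theta\|f_{\nu_t})$. Also $\mathbb E\,\mathrm{KL}(\phi_\theta\|\phi_{u_t})=\operatorname{mmse}(t)/2$. Subtracting,
$$\mathbb E\,\mathrm{KL}(f_{\nu_t}\|\phi_{u_t})=\tfrac12\operatorname{mmse}(t)-i_{t+1}\le i_t-i_{t+1}.$$
The right side telescopes. Hence, for some $1\le t\le T=\lceil2(C+1)/\zeta^2\rceil$, it is at most $\zeta^2/2$. Fix this $t$. Pinsker's inequality gives $\mathbb E\|f_{\nu_t}-\phi_{u_t}\|_1\le\zeta$.

**Domination.** We have
$$\mathbb E\big[\tfrac12\operatorname{Var}\nu_t+\mathrm{KL}(\nu_t\|\bar\nu)\big]\le(T+1)C\le4(C+1)^2/\zeta^2 .$$
By Markov's inequality, (F4) and $w\ge\zeta$, the inequality $a\phi_{u_t}\le f_\nu$ holds everywhere with probability at least $1-\zeta$.

Now generate $t$ observations for each $\theta_l$. By conditional Jensen's inequality, (4) remains true when each $\phi_{\theta_l}$ is replaced by its posterior expectation. Replace that expectation by the Gaussian at the posterior mean, and then delete the terms for which domination fails. Each of these two changes costs at most $\zeta$ in expected $L^1$ error. Some realization therefore satisfies (ii). $\square$

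**Lemma 3 (Packing).**

(i) Let $u_1,\dots,u_L$ be $r$-separated and within distance $\rho$ of $u_1$. If $\Gamma_{u_1}(S)\ge\beta>0$, then
$$\int_S\max_j\phi_{u_j}\ge\beta\exp\big(cr\sqrt{\log L}-\rho^2/2-\rho/\sqrt\beta\big).$$

(ii) Any set of $L_0L_1$ points contains either $L_0$ points at mutual distances greater than $\rho$, or $L_1$ points within distance $\rho$ of one of them.

(iii) A compact set of capacity at most $C$ can be partitioned into at most $K$ Borel sets of diameter at most $\Delta$, where $K$ and $\Delta$ depend only on $C$.

*Proof)* (i) Put $U=\max_j\langle u_j-u_1,\xi\rangle$. By (F6), $\mathbb EU\ge cr\sqrt{\log L}$ and $\operatorname{Var}U\le\rho^2$. By Cauchy–Schwarz, conditioning on $u_1+\xi\in S$ changes the mean of $U$ by at most $\rho/\sqrt\beta$. The integral is at least $\beta\,\mathbb E[e^{U-\rho^2/2}\mid u_1+\xi\in S]$, and Jensen's inequality finishes the proof.

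(ii) Take a maximal subset with mutual distances greater than $\rho$. The $\rho$-balls around its points cover the set, so the pigeonhole principle applies.

(iii) Put $K=\lceil e^{2C+2}\rceil$ and $\rho^2=8\log(2K)$. By (2), a uniform choice among $K$ points that are $\rho$-separated can be decoded with error at most $1/2$. Fano's inequality then gives mutual information at least $\frac12\log K-\log2>C$. So fewer than $K$ balls of radius $\rho$ cover the set. Take $\Delta=2\rho$. $\square$

**Lemma 4 (Heavy Parts Cannot Hide a Discrepancy).** For all $K,\Delta$ and $\kappa>0$, there is $W\ge1$ such that the following holds in every dimension. Let $\nu_1,\dots,\nu_K$ be finite nonnegative measures, each with support of diameter at most $\Delta$. Let $s_j\in\{-1,1\}$ satisfy $\|\sum_js_jf_{\nu_j}\|_1\le1$. Then some index set $J$, containing every $j$ whose measure has mass greater than $W$, satisfies
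$$\int\frac{h_J^2}{G}\le\kappa,\qquad\text{where }\ h_J=\sum_{j\in J}s_jf_{\nu_j},\quad G=\sum_{j\le K}f_{\nu_j},$$
and $0/0=0$. In particular, $\int_B|h_J|\le\sqrt{\kappa\,G(B)}$ for every $B$.

*Proof)* Suppose there is a counterexample for each $W=1,2,\dots$, in dimensions that may vary. All limits below are along this sequence.

Pass to a subsequence on which each mass $w_j$ either stays bounded or tends to infinity. Let $J$ be the set of indices of the second kind. Then $J$ is eventually an admissible choice, and $\|h_J\|_1=O(1)$. It suffices to show that $\int h_J^2/G\to0$. This is trivial if $J$ is empty.

**Grouping.** For $j\in J$, let $x_j$ be the mean of $\nu_j/w_j$, and put $t_j=\sqrt{\log w_j}\to\infty$. Pass to a subsequence on which the order of the masses is fixed and every ratio $|x_i-x_j|/t_j$ converges in $[0,\infty]$.

Repeatedly take the heaviest unassigned index $j$ as a *leader*, and assign to it every unassigned $i$ with $|x_i-x_j|/t_j\to0$. Let $\sigma_j$ be the sum of $s_i\nu_i$ over this group. Then $\sigma_j$ has total variation at most $Ke^{t_j^2}$ and is supported within distance $\rho_j=o(t_j)$ of $x_j$. Moreover, there is a fixed $\beta\in(0,1]$ such that distinct leaders eventually satisfy
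$$|x_i-x_j|\ge\beta\max(t_i,t_j).\tag{5}$$

**One group.** Fix a leader $j$, and write $t=t_j$ and $\rho=\rho_j$. Put $q_j(z)=f_{\sigma_j}(x_j+z)/\phi_0(z)$, so that $\|q_j\|_{L^1(\Gamma_0)}=\|f_{\sigma_j}\|_1$.

The degree-$i$ Hermite component of $e^{\langle v,z\rangle-|v|^2/2}$ has squared norm $|v|^{2i}/i!$. Set $\lambda=\beta^2/40$ and $y=e^{4/\lambda}$. The part of $q_j$ of degree greater than $\lambda t^2$ has $L^2(\Gamma_0)$ norm at most
$$Ke^{t^2}\Big(\sum_{i>\lambda t^2}\frac{\rho^{2i}}{i!}\Big)^{1/2}\le Ke^{t^2}\big(y^{-\lambda t^2}e^{y\rho^2}\big)^{1/2}=Ke^{-t^2+o(t^2)}\to0 .$$
Applying hypercontractivity to the remaining polynomial gives, eventually,
$$\|q_j\|_{L^2(\Gamma_0)}\le3^{\lambda t_j^2}\big(\|f_{\sigma_j}\|_1+1\big).\tag{6}$$

**Different groups cannot cancel.** Let $V_j$ be the Voronoi cells of the leaders' means. By Cauchy–Schwarz, (2), (5) and (6),
$$\int_{V_j^c}|f_{\sigma_j}|\le\sqrt K\,e^{-\beta^2t_j^2/16}\,3^{\lambda t_j^2}\big(\|f_{\sigma_j}\|_1+1\big)=o\big(\|f_{\sigma_j}\|_1+1\big).$$
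The triangle inequality on each cell gives
$$\|h_J\|_1\ge\sum_{\text{leaders }j}\Big(\|f_{\sigma_j}\|_1-2\int_{V_j^c}|f_{\sigma_j}|\Big).$$
Hence $\|f_{\sigma_j}\|_1=O(1)$ for every leader.

Finally, (F4) gives $G\ge f_{\nu_j}\ge e^{t_j^2-\Delta^2/2}\phi_{x_j}$. Together with (6), this yields
$$\int\frac{f_{\sigma_j}^2}{G}\le e^{\Delta^2/2-t_j^2}\,\|q_j\|_{L^2(\Gamma_0)}^2\to0 .$$
Since $h_J^2\le K\sum_jf_{\sigma_j}^2$, we have the required contradiction. The last assertion of the lemma is Cauchy–Schwarz. $\square$

In the algorithms below, if a required choice does not exist or a list exceeds its stated size, the learner stops and returns $\emptyset$. The label budgets therefore hold deterministically.

### B-I. Proof of Theorem 1(a)

*Proof)* Put $\zeta=\delta\varepsilon/200$. Apply Lemma 2(ii) to $f$, obtaining $k$, $a$ and points $u_l$. Set aside $m$ pool points for labeling, and use the rest for $\mathbb P_n$.

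**(i) The dictionary.** Put $L_0=\lceil6/a\rceil$ and $\rho^2=8\log(2L_0)$. Let $L_1$ be the least integer with
$$\exp\big(c\zeta\sqrt{\log L_1}-\rho^2/2-\rho\big)\ge3/a,$$
where $c$ is the constant of Lemma 3(i). Then $L=L_0L_1$ satisfies $\log L\le A(C+1)^4\zeta^{-8}$.

Let $\mathcal V_L$ consist of the intersections of at most $L$ open or closed halfspaces. By (F1), with probability at least $1-2\zeta$, we have $|\mathbb P_n-\mathbb P|\le1/(2L)$ on $\mathcal V_L$ and $|\mathbb P_n-\mathbb P|\le\zeta$ on $\mathcal H$. Assume this event, and define
$$\mathcal D=\{u:\ a\Gamma_u(V)\le\mathbb P_n(V)+1/(2L)\ \text{ for all }V\in\mathcal V_L\}.$$
Every $u_l$ belongs to $\mathcal D$, because $a\Gamma_{u_l}\le\mathbb P$.

For any collection of at most $L$ points $v_j\in\mathcal D$, summing over their Voronoi cells gives $a\int\max_j\phi_{v_j}\le2$. Suppose $\mathcal D$ contained $L$ points that are $\zeta$-separated. In the first case of Lemma 3(ii), inequality (2) gives $a\int\max_j\phi_{v_j}\ge aL_0/2\ge3$. In the second case, Lemma 3(i) with $S=\mathbb R^d$ gives the same lower bound of $3$. Both are impossible.

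Thus a maximal $\zeta$-separated subset of $\mathcal D$, which we take as the dictionary, has fewer than $L$ points. Let $\mathcal G$ consist of all sums of at most $k$ terms $\phi_v/k$ with $v$ in the dictionary. Then $|\mathcal G|\le L^k$. Since $\|\phi_u-\phi_v\|_1\le|u-v|$, some $g^*\in\mathcal G$ satisfies $\|g^*-f\|_1\le6\zeta$.

**(ii) Selection.** Take $m=\lceil\zeta^{-2}(k\log L+\log(1/\zeta))\rceil$, which satisfies the stated bound. Let $Q(B)$ be the fraction of the labeled points that are inliers lying in $B$. By Hoeffding's inequality, with probability at least $1-\zeta$, we have $|Q(B)-f(B)|\le\zeta$ on all comparison sets of $\mathcal G$.

Choose any $\hat g\in\mathcal G$ within $7\zeta$ of $Q$ on these sets; $g^*$ qualifies. By (F2), $\|\hat g-f\|_1\le34\zeta$. By (1), the quantity $2\hat g(B)-\mathbb P_n(B)$ estimates $R(B)-p_o$ within $69\zeta$, uniformly on $\mathcal H\cup\{\emptyset\}$. Minimizing it to within $\zeta$ gives excess risk at most $139\zeta$. The failure events add at most $3\zeta$ in expectation, and $142\zeta\le\delta\varepsilon$. $\square$

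### B-II. Proof of Theorem 1(b)

*Proof)* We may assume $\log(1/\varepsilon)\le C+1$, since otherwise the bound is vacuous. Put
$$s=\sqrt{2\log(100/\varepsilon)},\qquad\Lambda=e^{C-s^2-3s\sqrt{C+1}},\qquad M=\lfloor\varepsilon\Lambda/100\rfloor .$$
If $\varepsilon M<1$, the bound is again vacuous for large $A$. Otherwise it suffices to prove $m>M/10$.

Draw $\theta_1,\dots,\theta_M$ independently from the measure $\pi$ of (F3). Decode an observation as the unique index $j$ with $\phi_{\theta_j}\ge\Lambda f_\pi$ at that observation. The true index fails this test with probability at most $\varepsilon/100$, by Lemma 1. Each other index passes with probability at most $1/\Lambda$, by Markov's inequality. So some fixed codebook has average error at most $\varepsilon/50$. Maximum likelihood decoding by the Voronoi cells $V_j$ does at least as well.

Let $\mathbb P=M^{-1}\sum_j\Gamma_{\theta_j}$, and let $\mathcal H$ consist of all unions of cells. Choose a uniformly random set $T$ of $\lfloor\varepsilon M\rfloor$ indices, and declare these components to be the outliers. Both assumptions hold, $p_o\in[\varepsilon/2,\varepsilon]$, and $R(\bigcup_{j\in T}V_j)\le\varepsilon/50$. The marginal $\mathbb P$ does not depend on $T$.

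Give the learner the component index of every pool point and of the test point. A query then reveals only whether one index lies in $T$. Suppose $m\le M/10$, and add inspections if necessary so that exactly $m$ distinct indices are inspected. By symmetry, each inspected index lies in $T$ with probability $p_o$.

Given the answers, an uninspected index lies in $T$ with probability at most $|T|/(M-m)<1/2$. The best prediction for it is therefore "inlier". The expected risk is thus at least
$$p_o(1-m/M)\ge0.45\varepsilon .$$
For some $T$, the expected excess risk is at least $0.43\varepsilon>\delta\varepsilon$. $\square$

### B-III. Proof of Theorem 2

*Proof)* Put $\eta=\delta/40$ and $\bar\varepsilon=40\varepsilon$. Call a set $B$ *small* if $\mathbb P(B)\le4\varepsilon$. Step (i) uses one half of the pool, and the later steps use the other half.

We take the pool large enough that all uniform convergence events below hold together with probability at least $1-\eta\varepsilon$. By (F1), the stated polynomial size will suffice. We work on these events.

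**(i) The pilot fit.** Apply Lemma 2(i) to $\mathbb P_i$ with $\zeta=\varepsilon$. The resulting number $k_0$ of atoms is polynomial in $1/\varepsilon$ for fixed $C$. Consider all equally weighted $k_0$-term Gaussian mixtures whose centers form a set of capacity at most $C$.

One of them is within $3\varepsilon$ of the inlier density in $L^1$. It is then within $2.5\varepsilon$ of $\mathbb P$ on every set, and, by (F1), within $3\varepsilon$ of $\mathbb P_n$ on the comparison sets of the family. Let $f_0$ be any member with the last property. By (F2), $f_0$ is within $15\varepsilon$ of the inlier density in $L^1$. With room to spare,
$$\|f-f_0\|_1\le\bar\varepsilon,\qquad\sup_B|\mathbb P(B)-f_0(B)|\le\bar\varepsilon.\tag{7}$$
In particular, $f(B)+f_0(B)\le2\bar\varepsilon$ for small $B$.

**(ii) Reduction to a few visible Gaussians.** By Lemma 3(iii), split each of the mixing measures of $f$ and $f_0$ into $K$ pieces of diameter at most $\Delta$, some possibly zero. The learner knows the pieces of $f_0$.

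Apply Lemma 4 to these $2K$ measures divided by $\bar\varepsilon$, with opposite signs for $f$ and $f_0$ and with $\kappa=\eta^2/12800$. Its constant $W$ depends only on $C$ and $\delta$. Let $f^H$ and $f_0^H$ collect the pieces indexed by $J$, and put $f^L=f-f^H$. Then
$$|f^H(B)-f_0^H(B)|\le\bar\varepsilon\sqrt{2\kappa}=\eta\varepsilon/2\qquad\text{for all small }B,\tag{8}$$
and $f^L$ has mass at most $w:=KW\bar\varepsilon$.

Set $\zeta=\eta/(800KW)$, so that $\zeta w=\eta\varepsilon/20$. Apply Lemma 2(ii) to $f^L/w$. It gives $k$ and $a$ depending only on $C$ and $\delta$, and at most $k$ points $u_l$ with
$$aw\,\phi_{u_l}\le f,\qquad\Big\|f^L-\frac wk\sum_l\phi_{u_l}\Big\|_1\le5\zeta w.\tag{9}$$

Define $S_u=\{x:\zeta f_0(x)\le w\phi_u(x)\}$, and call $u$ *visible* if $\Gamma_u(S_u)\ge\zeta$. If $u$ is not visible and $B$ is small, then
$$w\Gamma_u(B)\le\zeta w+\zeta f_0(B)\le3\zeta w.\tag{10}$$
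Deleting all invisible points from the sum in (9) therefore changes its value on a small set by at most $3\zeta w$.

**(iii) The visible dictionary is bounded.** Choose the following constants in order:

- $L_0=K+\lceil10/(a\zeta)\rceil$;
- $\rho$ so large that $L_0e^{-\rho^2/8}\le\zeta/2$ and $\lambda:=\rho/3-\Delta\ge L_0K/\zeta$;
- $L_1$ so large that $a\zeta\exp\big(c\zeta\sqrt{\log L_1}-\rho^2/2-\rho/\sqrt\zeta\big)>1/\zeta+3$.

Then $L=L_0L_1$ depends only on $C$ and $\delta$.

Let $\mathcal B=\{V\cap S_v:V\in\mathcal V_L,\ v\in\mathbb R^d\}$, with $\mathcal V_L$ as in B-I. Each $S_v$ is a halfspace in the $d+1$ coordinates $(x,\ \log f_0(x)+|x|^2/2)$. Conditionally on $f_0$, (F1) therefore gives $|\mathbb P_n-\mathbb P|\le w/L$ on $\mathcal B$. Define
$$\mathcal D=\{u\text{ visible}:\ aw\,\Gamma_u(B)\le\mathbb P_n(B)+w/L\ \text{ for all }B\in\mathcal B\}.$$
By (9), $\mathcal D$ contains every visible $u_l$. For at most $L$ points $v_j\in\mathcal D$ and disjoint sets $B_j\in\mathcal B$, inequality (7) gives
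$$aw\sum_j\Gamma_{v_j}(B_j)\le f_0\Big(\bigcup_jB_j\Big)+3w.\tag{11}$$

We claim that $\mathcal D$ has no $\zeta$-separated subset of size $L$. By Lemma 3(ii), there are two cases to exclude. In each, $V_j$ denotes the Voronoi cells of the points under consideration.

*Nearby points.* Suppose $v_1,\dots,v_{L_1}$ are $\zeta$-separated and within $\rho$ of $v_1$. Take $B_j=V_j\cap S_{v_1}$. Since $f_0(S_{v_1})\le w/\zeta$, inequality (11) gives
$$a\int_{S_{v_1}}\max_j\phi_{v_j}\le1/\zeta+3 .$$
Because $v_1$ is visible, this contradicts Lemma 3(i) and the choice of $L_1$.

*Distant points.* Suppose $v_1,\dots,v_{L_0}$ have mutual distances greater than $\rho$. Since $\Delta\le\rho/3$, at most one of them is within $\rho/3$ of the mixing support of any given piece of $f_0$. Discard these points. At least $10/(a\zeta)$ remain.

Fix a remaining point $v$ and a nonzero piece $f_{0,i}$. Let $e$ be the unit vector from $v$ toward a point of the mixing support of that piece. Every point $\theta$ of this support satisfies $\langle\theta-v,e\rangle\ge\lambda$. Hence the function $\Psi=\zeta f_{0,i}/(w\phi_v)$ satisfies $\partial_e\Psi\ge\lambda\Psi$.

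It follows that $\Psi\mathbf 1\{\Psi\le1\}$ has integral at most $1/\lambda$ along every line parallel to $e$. The one-dimensional Gaussian density is at most one, and $S_v\subset\{\Psi\le1\}$. Therefore
$$f_{0,i}(S_v)\le\frac w\zeta\int\Psi\mathbf 1\{\Psi\le1\}\,\phi_v\le\frac{w}{\zeta\lambda}.$$
Summing over the pieces and the remaining points gives $f_0(\bigcup_jS_{v_j})\le w$.

Take $B_j=V_j\cap S_{v_j}$. Visibility and (2) give $\Gamma_{v_j}(B_j)\ge\zeta/2$. Then (11) implies $5w\le4w$, a contradiction. This proves the claim.

Take a maximal $\zeta$-separated subset of $\mathcal D$ as the dictionary. Let $\mathcal G$ consist of all functions formed by adding a subcollection of the pieces of $f_0$ to at most $k$ terms $(w/k)\phi_v$, with $v$ in the dictionary. Then $|\mathcal G|\le N:=2^KL^k$.

Moving each visible $u_l$ to the dictionary costs at most $\zeta w$ in total. By (8)–(10), some $g^*\in\mathcal G$ therefore satisfies
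$$|g^*(B)-f(B)|\le\eta\varepsilon/2+9\zeta w\le\eta\varepsilon\qquad\text{for all small }B.\tag{12}$$

**(iv) Auditing.** Let $f_n(B)$ be the unobserved fraction of pool points that are inliers lying in $B$. By (F1), both $|\mathbb P_n-\mathbb P|$ and $|f_n-f|$ are at most $\eta\varepsilon$ on $\mathcal H$. Put
$$\mathcal H'=\{B\in\mathcal H\cup\{\emptyset\}:\ \mathbb P_n(B)\le3\varepsilon\}.$$
Every member of $\mathcal H'$ is small. If $R(B)\le R(\emptyset)=p_o$, then (1) gives $f(B)\le\mathbb P(B)-f(B)\le p_o$, so $\mathbb P(B)\le2\varepsilon$. Hence $\inf_{\mathcal H'}R\le\inf_{\mathcal H}R$.

For each $g\in\mathcal G$, let $B_g$ minimize $2g(B)-\mathbb P_n(B)$ over $\mathcal H'$ to within $\eta\varepsilon$. By (12), $B_{g^*}$ has excess risk at most $7\eta\varepsilon$.

For each $g$, query $m_1=\lceil\eta^{-2}\log(2N/\eta)\rceil$ pool points drawn uniformly with replacement from $B_g$, and let $r_g$ be the fraction of inliers among them. Give $B_g$ the score $(2r_g-1)\mathbb P_n(B_g)$. If $B_g$ contains no pool point, give it score zero without querying.

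By Hoeffding's inequality, with probability at least $1-\eta$ every $r_g$ is within $\eta$ of $f_n(B_g)/\mathbb P_n(B_g)$. Every score is then within $9\eta\varepsilon$ of $R(B_g)-p_o$. The detector with the least score thus has excess risk at most $25\eta\varepsilon$.

If the audit fails, the output is still small and so has risk at most $5\varepsilon$. Including the failure probability of the pool events, the expected excess risk is at most $31\eta\varepsilon\le\delta\varepsilon$. The number of labels is at most $Nm_1$, which depends only on $C$ and $\delta$. $\square$

### B-IV. Proof of Corollary 1

*Proof)* Assumption 1 holds with $C=\log K+\Delta^2/2$. Compute the pilot fit of B-III. Replace it by a density $f_0$ that lies within $15\varepsilon$ of it in $L^1$ and satisfies the hypothesis of the corollary. The true inlier density shows that one exists, and (7) still holds.

In step (ii), use the given decompositions into at most $K$ pieces, and put $W_0=60W$. Every nonzero piece of $f$ or $f_0$ has mass at least $45W\varepsilon>W\bar\varepsilon$, so it belongs to $J$. By (8), inequality (12) holds with $g^*=f_0$. Step (iv) now applies to the one-element list $\{f_0\}$, which needs no audit. $\square$

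### B-V. Proof of Proposition 1

*Proof)* (a) Let $\mathbb P=(1-\varepsilon)\Gamma_0+\varepsilon\Gamma_u$, where $\Phi(-u/2)\le\varepsilon/100$, and let $\mathcal H=\{\emptyset,(u/2,\infty)\}$. In one instance all points are inliers. In the other, the second component consists of outliers. The two optimal risks sum to at most $\varepsilon/100$, while the two risks of any fixed set sum to at least $\varepsilon$.

Couple the instances using the same pool and the same internal randomness. With probability at least $1-m\varepsilon$, no queried point comes from the second component, and the two outputs agree. Thus $(1-m\varepsilon)\varepsilon\le2\delta\varepsilon+\varepsilon/100$, which gives $m\ge0.49/\varepsilon$.

(b) Put $r=10\log(100/\varepsilon)$, and suppose $n+1\le d/r^2$. Let $\mathbb P_i=\Gamma_0$, $\mathbb P_o=\Gamma_u$ and $p_o=\varepsilon$, where $u\sim N(0,\tau I_d)$ and $\tau=r/d\le1$. The halfspace bisecting $0$ and $u$ has expected risk at most
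$$\mathbb Ee^{-|u|^2/8}=(1+\tau/4)^{-d/2}\le e^{-r/10}=\varepsilon/100 .$$

Given the labeled pool, a fresh outlier has law $N(\hat u,(1+\tau')I_d)$, where $\tau'\le\tau$ and $\mathbb E|\hat u|^2\le nd\tau^2$. The expected KL divergence of this law from $\Gamma_0$ is at most $(n+1)d\tau^2/2\le1/2$. By Pinsker's inequality, the expected total variation distance is at most $1/2$. Every learner therefore has expected risk at least $\varepsilon/2$. For some $u$, its expected excess risk is at least $0.49\varepsilon>\delta\varepsilon$. $\square$
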